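\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\FDR}{\textsc{FDR}}

\title{A Short Analysis of Optimal Discrete Uniform Generation\\ from Coin Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of Lumbroso's formula for the expected number
of fair coin flips that his Fast Dice Roller spends in choosing among $n\ge2$
equally likely integers, together with the correctness and optimality of the
algorithm. The excess of the cost over $\log_2 n$ is a sum of integer translates
of one explicit function, and all its Fourier coefficients come from
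differentiating the alternating zeta series. The proof needs neither Mellin
inversion nor the theory of Knuth and Yao, and leaves no error term. If the
periodic term of the formula is evaluated by summing its Fourier series, powers
of two must be excepted: there the series overshoots by exactly one bit.
\end{abstract}

\noindent Rolling a fair $n$-sided die with a coin usually takes somewhat more
than $\log_2 n$ flips. The average excess, or \emph{toll}, of the best possible
method does not settle down as $n$ grows. It oscillates, and its description
involves both Euler's constant and the Riemann zeta function. Since the method
itself amounts to the long division of $1$ by $n$, one may hope to read this
description directly from the digits of the quotient.

\paragraph{The optimal algorithm.}
In 1976, Knuth and Yao~\cite{KY} determined the least expected number of flips
needed to sample any discrete distribution, by means of trees built from the
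binary digits of its probabilities. In 2013, Lumbroso~\cite{L} realized their
tree for the uniform distribution as a program of a few lines, the
\textsc{Fast Dice Roller}.

In 2018, Brand~\cite{B} studied an equivalent scheme, and proved it optimal by
counting the strings of $k$ flips that must remain undecided. In 2024, Huber and
Vargas~\cite{HV} treated a variant as a randomness recycler, and deduced its
optimality from Knuth and Yao's theorem. Both articles bound the cost, but
neither derives the Fourier expansion of the toll.

\paragraph{The oscillating toll.}
That expansion is the main analytic result of Lumbroso's
article~\cite[Theorem~2]{L}. He takes from Knuth and Yao an expression of the
cost as a sum of fractional parts, finds the Mellin transform of $\{1/x\}$, and
applies the calculus of harmonic sums~\cite{FGD}. The residues at a double pole
and at infinitely many simple poles then give a formula with an error
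$O(n^{-\alpha})$, for every $\alpha>0$.

In 2017, Bacher, Bodini, Hwang and Tsai~\cite{BBHT} analyzed this generator as a
component of a shuffling algorithm. As I recall it, their article rearranges the
same sum of fractional parts to show that the toll is exactly periodic in
$\log_2 n$, and discusses its Fourier series.\footnote{I have not been able to
recheck that text. I claim no priority for the exact periodicity, or for any
observation about the series that it may contain.} In 2025, Draper and
Saad~\cite{DS} made use of the toll as a function of a real probability, under
the name of relative toll, in their bounds for rejection samplers.

\paragraph{Contribution of this article.}
What is offered here is a simpler proof of Lumbroso's theorem. It keeps the
digits of $1/n$ in place of the fractional parts, and subtracts $\log_2 n$
\emph{inside} the expectation. The toll then takes the form
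$\sum_{k\in\Z}g(k-\log_2 n)$, so its periodicity needs no argument and there is
no remainder to estimate. The digit function is a square wave, whose integral
against an exponential is the alternating zeta series. One differentiation of
this integral gives the constant term and all the other Fourier coefficients.
Finally, the Fourier series converges because numbers close to $1/n$ share its
leading digits. Beyond calculus, we use only two textbook formulas for $\zeta$
and the Riemann--Lebesgue lemma.

Several ingredients are borrowed. The counting in Section~\ref{sec:alg} combines
Lumbroso's loop invariant with Brand's argument, and is included to keep the
proof self-contained. Subtracting the logarithm digit by digit is a step in the
usual proof of Knuth and Yao's entropy bound~\cite[\S5.11]{CT}. The plan of
finding an exact periodic function first, and its coefficients afterwards, is
that of Delange~\cite{D} for sums of digits.

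\section{The \textsc{Fast Dice Roller} as a long division}\label{sec:alg}

Throughout, $n\ge2$ is an integer,\footnote{For $n=1$ no flip is needed, whereas
the program below would use two on average.} $\log$ is the natural logarithm, and
calls to flip() return independent fair bits. We abbreviate the name of the
algorithm to \FDR. Let
\[
  b(x)=\lfloor x\rfloor \bmod 2 .
\]
For $p>0$, the number $b(2^kp)$ is the binary digit of $p$ of weight $2^{-k}$,
with the terminating expansion chosen when there is one. Thus
\begin{equation}\label{eq:digits}
  \sum_{k\in\Z} b(2^kp)\,2^{-k}=p .
\end{equation}

\begin{theorem}\label{thm:law}
Let $n\ge2$. The number $T$ of flips made by the algorithm below and its output
$X$ satisfy
\begin{equation}\label{eq:law}
  \Prob(T=k,\ X=a)=b(2^k/n)\,2^{-k}\qquad(k\ge1,\ 0\le a<n).
\end{equation}
The algorithm halts almost surely, $X$ is uniform on $\{0,\dots,n-1\}$, and
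$\Prob(T>k)=(2^k\bmod n)/2^k$ for $k\ge0$. No algorithm that samples this
distribution exactly from fair flips uses fewer flips on average.
\end{theorem}

\begin{center}
\begin{minipage}{0.6\linewidth}
\begin{algorithmic}[1]
\State $v\gets1$;\quad $c\gets0$
\Loop
  \State $v\gets2v$;\quad $c\gets2c+\mathrm{flip}()$
  \If{$v\ge n$}
    \State \textbf{if} $c<n$ \textbf{then return} $c$
    \State $v\gets v-n$;\quad $c\gets c-n$
  \EndIf
\EndLoop
\end{algorithmic}
\end{minipage}
\end{center}

\begin{proof}
Put $r_k=2^k\bmod n$. One step of the binary long division of $1$ by $n$ reads
\[
  2r_k=n\,b(2^{k+1}/n)+r_{k+1}.
\]
Consider the strings of $k$ flips on which the algorithm is still running after
$k$ iterations. We claim that they all give $v=r_k$, and that over these strings
$c$ takes each of the values $0,\dots,r_k-1$ exactly once, and no other value.

This is true for $k=0$. If it is true for $k$, then after line~3 of the next
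iteration $v=2r_k$, and $c$ takes each of the values $0,\dots,2r_k-1$ once. If
$b(2^{k+1}/n)=0$, then $2r_k=r_{k+1}<n$ and nothing else happens. If
$b(2^{k+1}/n)=1$, each output is returned on exactly one string, and line~6 sets
$v=r_{k+1}$ and shifts the remaining values of $c$ to $0,\dots,r_{k+1}-1$.

This proves the claim, the formula for $\Prob(T>k)$, and~\eqref{eq:law}.
By~\eqref{eq:digits}, summing~\eqref{eq:law} over $k$ gives probability $1/n$ for
each output, hence probability $1$ of halting.

Now take any exact sampler, and let $T'$ be its number of flips. At most
$\lfloor2^k/n\rfloor$ strings of length $k$ can make it return a given value
within $k$ flips, since that value has probability $1/n$. Therefore
\[
  \Prob(T'>k)\ge 1-n\lfloor2^k/n\rfloor2^{-k}=r_k2^{-k}=\Prob(T>k),
\]
and summing over $k\ge0$ gives $\mathbb{E}T'\ge\mathbb{E}T$.
\end{proof}

\section{Exact analysis of the number of random bits}\label{sec:cost}

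Write $\gamma$ for Euler's constant, and $s_m=1+2\pi\I m/\log2$ for $m\in\Z$.

\begin{theorem}\label{thm:cost}
For every $n\ge2$, the expected number $u_n$ of flips made by the \FDR{}
algorithm is
\begin{equation}\label{eq:cost}
  u_n=\log_2n+\frac12+\frac1{\log2}-\frac{\gamma}{\log2}+P(\log_2n),
\end{equation}
where $P$ is a bounded, left-continuous function of period $1$ whose Fourier
series is
\begin{equation}\label{eq:series}
  -\frac1{\log2}\sum_{m\in\Z\setminus\{0\}}
  \frac{\zeta(s_m)}{s_m}\,e^{-2\pi\I mt}.
\end{equation}
At $t=\log_2n$, the symmetric partial sums of~\eqref{eq:series} converge to
$P(t)$ if $n$ is not a power of two, and to $P(t)+1$ if it is.
\end{theorem}

\begin{remark}
This is Theorem~2 of~\cite{L}, with the same constant and the same series, and
with zero in place of $O(n^{-\alpha})$. There, $P$ is not distinguished from its
series. The last assertion shows that this is harmless unless $n$ is a power of
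two. At powers of two, the formula with $P$ read as the sum of the series is off
by one bit, so the distinction is necessary.
\end{remark}

\noindent The proof occupies the rest of the section. We first write down the
periodic function, then compute its coefficients, and lastly sum its series.

\subsection{The toll, as a sum of translates}

By Theorem~\ref{thm:law}, $\Prob(T=k)=n2^{-k}b(2^k/n)$ for every $k\in\Z$, both
sides being zero for $k\le0$. Hence
\begin{equation}\label{eq:toll}
  u_n-\log_2n=\mathbb{E}\,[T-\log_2 n]
  =\sum_{k\in\Z}(k-\log_2n)\,\frac{n}{2^k}\,b\Bigl(\frac{2^k}{n}\Bigr)
  =\tau(\log_2n),
\end{equation}
where
\[
  \tau(t)=\sum_{k\in\Z}g(k-t),\qquad g(y)=y\,2^{-y}\,b(2^y).
\]
The function $g$ is right-continuous, vanishes for $y<0$, and lies between $0$
and $y2^{-y}$ for $y\ge0$. So the sum converges uniformly on bounded intervals,
and $\tau$ is bounded, left-continuous and of period~$1$.

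\subsection{Fourier coefficients of the toll}

We use two classical facts~\cite[\S\S2.1--2.2]{T}. The function $\zeta$ is
analytic except at $s=1$, where $\zeta(1+z)=1/z+\gamma+O(z)$, and
\[
  1-2^{-s}+3^{-s}-4^{-s}+\cdots=(1-2^{1-s})\,\zeta(s)
  \qquad(\operatorname{Re}s>0),
\]
with the right side extended by continuity at $s=1$.

\begin{lemma}\label{lem:coeff}
The coefficients $c_m=\int_0^1\tau(t)\,e^{2\pi\I mt}\dd t$ are
\[
  c_0=\frac12+\frac{1-\gamma}{\log2},\qquad
  c_m=-\frac{\zeta(s_m)}{s_m\log2}\quad(m\ne0).
\]
\end{lemma}

\begin{proof}
As in the proof of Poisson's summation formula, integrate term by term and put
$y=k-t$. The intervals $[k-1,k]$ tile the line, so
\[
  c_m=\int_0^\infty g(y)\,e^{-2\pi\I my}\dd y
     =\int_0^\infty y\,2^{-s_my}\,b(2^y)\dd y .
\]
Now $b(2^y)=1$ exactly when $q\le2^y<q+1$ for an odd integer $q\ge1$. For
$\operatorname{Re}s>0$, this gives
\begin{equation}\label{eq:eta}
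  \int_0^\infty 2^{-sy}\,b(2^y)\dd y
  =\sum_{q\text{ odd}}\frac{q^{-s}-(q+1)^{-s}}{s\log2}
  =\frac{G(s)}{\log2},
  \qquad G(s)=(1-2^{1-s})\,\frac{\zeta(s)}{s}.
\end{equation}
The integrand decays exponentially, locally uniformly in $s$, so we may
differentiate under the integral sign. We obtain
\[
  c_m=-\frac{G'(s_m)}{(\log2)^2}\qquad\text{for all }m\in\Z .
\]
At $s_m$ the factor $1-2^{1-s}$ vanishes and has derivative $\log2$. For $m\ne0$
it follows that $G'(s_m)=\log2\cdot\zeta(s_m)/s_m$. For $m=0$, we have
\[
  G(1+z)=\log2\cdot\Bigl(1-\frac{z\log2}{2}\Bigr)(1+\gamma z)(1-z)+O(z^2),
\]
so $G'(1)=\log2\cdot(\gamma-1-\tfrac12\log2)$.
\end{proof}

Set $P=\tau-c_0$. Then~\eqref{eq:toll} is the formula~\eqref{eq:cost}, and by
Lemma~\ref{lem:coeff} the Fourier series of $P$ is~\eqref{eq:series}.

\subsection{Convergence of the Fourier series}

Fix $n\ge2$ and $t=\log_2n$. Let $\delta=1$ if $n$ is a power of two, and
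$\delta=0$ otherwise. Implied constants may depend on $n$.

\begin{lemma}\label{lem:local}
As $h$ decreases to $0$,
\[
  \tau(t-h)=\tau(t)+O(\sqrt h),\qquad
  \tau(t+h)=\tau(t)+2\delta+O(\sqrt h).
\]
\end{lemma}

\begin{proof}
For $0<p<1$, the definition of $\tau$ and~\eqref{eq:digits} give
\begin{equation}\label{eq:nu}
  \tau(-\log_2p)=\frac{\nu(p)}{p}+\log_2p,
  \qquad \nu(p)=\sum_{k\ge1}k\,b(2^kp)\,2^{-k}.
\end{equation}
For $p\ne1/n$ close to $1/n$, let $j$ be the largest integer such that
$|p-1/n|<2^{-j}/n$. Every multiple of $2^{-j}$ different from $1/n$ is at
distance at least $2^{-j}/n$ from $1/n$. So $p$ and $1/n$ have the same first $j$
digits, except possibly when $\delta=1$ and $p<1/n$. Outside that case,
\[
  |\nu(p)-\nu(1/n)|\le\sum_{k>j}k2^{-k}=(j+2)2^{-j}
  =O\bigl(|p-1/n|^{1/2}\bigr).
\]
If $n=2^d$ and $p<1/n$, the first $j$ digits of $p$ are those of the other
expansion, $1/n=\sum_{k>d}2^{-k}$. The same bound then holds with $\nu(1/n)=d/n$
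replaced by $\sum_{k>d}k2^{-k}=(d+2)/n$. Substituting $p=2^{h}/n$ and
$p=2^{-h}/n$ in~\eqref{eq:nu} gives the two estimates.
\end{proof}

We conclude with Dini's argument~\cite[Chapter~II]{Z}. Put
$\ell=\tau(t)+\delta$. The kernel
$\sum_{|m|\le M}e^{2\pi\I mh}=\sin((2M+1)\pi h)/\sin\pi h$ is even and has
integral $1$ over a period, so
\[
  \sum_{|m|\le M}c_m\,e^{-2\pi\I mt}-\ell
  =\int_0^{1/2}\frac{\tau(t+h)+\tau(t-h)-2\ell}{\sin\pi h}\,
   \sin\bigl((2M+1)\pi h\bigr)\dd h .
\]
By Lemma~\ref{lem:local} and the boundedness of $\tau$, the fraction is
$O(h^{-1/2})$, hence integrable. The Riemann--Lebesgue lemma states that
$\int f(h)\sin(\lambda h)\dd h\to0$ as $\lambda\to\infty$ for every integrable
$f$. The right side therefore tends to $0$. After removing the term $c_0$, the
symmetric partial sums of~\eqref{eq:series} tend to $\ell-c_0=P(t)+\delta$. This
completes the proof of Theorem~\ref{thm:cost}.\qed

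\begin{remark}
The substitution $x=2^y$ turns~\eqref{eq:eta} into a Mellin integral, but we only
evaluate it and never invert it. Inversion is the delicate step in the original
approach. The transform found in~\cite{L}, namely $-\zeta(s+1)/((1-2^s)(s+1))$,
has modulus of exact order $1/|s|$ on each line $\operatorname{Re}s=\alpha>0$. It
is thus not absolutely integrable there, and the usual bound on the remainder
does not apply.
\end{remark}

\section{A consequence for batch generation}

As in~\cite[\S3.1]{L}, one can obtain $j$ independent uniform integers of range
$n$ as the base-$n$ digits of a single draw of range $n^j$. For $n\ge2$ and
$j\ge1$, Theorem~\ref{thm:cost} gives the expected cost per integer by
substitution:
\[
  \frac{u_{n^j}}{j}=\log_2n+\frac1j\Bigl(\frac12+\frac{1-\gamma}{\log2}\Bigr)
  +\frac1j\,P(j\log_2n).
\]
Since $P$ is bounded, this is $\log_2n+O(1/j)$, uniformly in $n$.

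\begin{remark}
The last term should replace the term $P(\log_2n)/j^2$ printed
in~\cite[Theorem~3]{L}. At powers of two, for instance, the toll is zero. For
$j\ge2$ the printed expression gives a positive constant there, whether $P(0)$ is
taken to be $-c_0$ or the sum $1-c_0$ of the series.
\end{remark}

\section{Conclusion}

For $n\ge2$, the whole analysis follows from the law~\eqref{eq:law}, which says
that the \FDR{} algorithm stops at the nonzero binary digits of $1/n$. The toll is
periodic because doubling $n$ shifts these digits. The zeta function appears
because a binary digit is the parity of an integer part. Powers of two are
exceptional because their reciprocals have two binary expansions.

\paragraph{Further questions.}
Since $P$ is discontinuous, its Fourier series cannot converge uniformly on the
line, and the argument above gives no rate at a fixed $n$. It would be of interest
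to know how many terms of~\eqref{eq:series} are needed for a given accuracy, in
terms of the binary expansion of $1/n$.

\end{document}
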